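# Fast recovery with Gaussian guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sharpest guarantees for recovering a structured vector from linear observations are proved for Gaussian design matrices, which are slow to apply. We show that speed need not cost any of these guarantees for iterative algorithms. For every $t$, we construct a random $n\times d$ matrix that can be applied in $\widetilde O(td)$ time and that no algorithm can distinguish from a Gaussian matrix with $t$ adaptive matrix-vector products. The result is unconditional and holds in total variation with exact arithmetic. Its cost is optimal for linear circuits up to logarithmic factors. Hence, for every signal model, a recovery algorithm with polylogarithmically many products has essentially the same output distribution on a nearly-linear time design as on a Gaussian one. Our designs also reproduce the Gaussian phase transition of every convex regularizer. Finally, we disprove the conjecture of Hegde, Indyk, and Schmidt on sums of 2D histograms.

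## 1 Introduction

Iterative algorithms for compressive sensing and low-rank recovery alternate between two operations: they enforce the signal model, and they multiply by the design matrix $X$ or its transpose. Hegde, Indyk, and Schmidt [17] asked whether such algorithms can be both statistically optimal and fast. They reduced the cost of the first operation with approximate projections. For rank-$r$ matrices of size $d_1\times d_1$, their running time is $\widetilde O(T_X+rd_1^2)$, where $T_X$ is the cost of a product.

The term $T_X$ raises the same question again. Gaussian designs come with exact phase transitions and exact error formulas, but they have $T_X=nd$. The fast designs in [17, Appendix D] lose either a polylogarithmic factor in sample size or a term in running time that is quadratic in the model size. Even an optimal restricted isometry property (RIP) would only match Gaussian designs up to constants. Sharper comparisons have been proved for particular classes of algorithms. Is there one fast design that behaves like a Gaussian matrix for *all* signal models and *all* iterative algorithms?

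We show that there is. We make three contributions:

1. We construct a design with $T_X=\widetilde O(td)$ that is statistically indistinguishable from a Gaussian matrix under $t$ adaptive products, and we prove a matching lower bound.
2. We transfer Gaussian recovery guarantees to nearly-linear time designs, including the sharp threshold of every convex regularizer.
3. We refute Conjecture 1 of [17], on which the recovery guarantee for 2D histograms in that paper is conditioned.

**Outline of the paper.** Section 2 states the results and discusses earlier work. Section 3 describes the design, and Section 4 applies it to convex recovery. The proofs are in Appendices A to C.

## 2 Our contributions

We observe $y=X\theta^*+e$, where $X\in\mathbb R^{n\times d}$ and $n\le d$. Throughout, $G$ and $G'$ are independent $n\times d$ matrices with i.i.d. $N(0,1/n)$ entries. A *standard* Gaussian matrix has i.i.d. $N(0,1)$ entries. We write $P_U$ for the Euclidean projection onto $U$. The letters $c,C$ denote positive absolute constants, and $\widetilde O$ hides powers of $\log(d/\varepsilon)$. The *cost* of a matrix is the number of real arithmetic operations needed to multiply a vector by it or by its transpose.

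**Definition 1** (Query algorithm)**.** *A $t$-query algorithm accesses a matrix $Z$ through at most $t$ exact products $Zw$ (right queries) or $Z^Tu$ (left queries), and then accepts or rejects. It may be randomized and adaptive, and it may apply arbitrary measurable functions to the answers. We write $\mathcal A(Z)$ for its acceptance probability, averaged over $Z$ if $Z$ is random.*

### 2.1 Fast designs that look Gaussian

**Theorem 2.** *For all $n\le d$, $t\ge1$ and $0<\varepsilon\le1/10$, there is a random matrix $X\in\mathbb R^{n\times d}$ of cost*
$$O\big(d\,(t+\log d)\,\log(2t)\,\log(d/\varepsilon)\big)$$
*such that $|\mathcal A(X)-\mathcal A(G)|\le\varepsilon$ for every $t$-query algorithm. Given Gaussian and chi variates, $X$ can be sampled in the same time.*

The matrix is sampled once, before any query is made, and keeps no state. It is applied by a linear circuit, that is, an acyclic circuit whose gates compute linear combinations with one real coefficient per wire. In this model the dependence on $t$ and $d$ is optimal up to logarithms.

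**Proposition 3.** *Let $t\le n$. If $X$ is almost surely computed by a linear circuit with fewer than $td$ wires, then some $t$-query algorithm has $\mathcal A(X)=1$ and $\mathcal A(G)=0$.*

Guarantees that are uniform over signals or noise vectors rely on exponentially small probabilities. A larger power of $t$ preserves these too.

**Theorem 4.** *With cost $\widetilde O(t^4d)$, the matrix $X$ can be chosen so that $|\mathcal A(X)-\mathcal A(G)|\le\varepsilon$ and*
$$\mathcal A(X+\varepsilon G')\le2\,\mathcal A(G+\varepsilon G')+e^{-d}$$
*for every $t$-query algorithm, where $G'$ is independent of $X$.*

The perturbation $\varepsilon G'$ is used only in the analysis. Theorem 4 also uses one fixed sign vector for each of the dimensions $n$ and $d$. Random signs are suitable with probability $0.99$.

### 2.2 Recovery

Measuring the signal is itself one query, so Theorem 2 has the following immediate consequence.

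**Corollary 5.** *Let $\theta^*$ be independent of the design, and let $y$ be any randomized function of $X\theta^*$. Suppose a decoder computes $\hat\theta$ from $y$ and at most $t-1$ products. Then the laws of $(\theta^*,y,\hat\theta)$ under $X$ and under $G$ are within $\varepsilon$ in total variation.*

For polylogarithmic $t$, the design has cost $\widetilde O(d)$. There is no assumption on the signal model, the noise level, the ratio $n/d$, or the continuity of the decoder. The corollary applies to the algorithm AS-IHT of [17] with arbitrary projections. It also transfers state evolution for approximate message passing with non-separable denoisers [5, 29]. Replacing Gaussian blocks one at a time covers spatially coupled designs [11].

Convex programs are not query algorithms, but their thresholds transfer as well. For a convex cone $\mathcal K\neq\{0\}$ containing $0$, define the Gaussian width $w(\mathcal K)=\mathbb E\sup\{\langle g,x\rangle:x\in\mathcal K,\ \|x\|=1\}$, where $g\sim N(0,I_d)$.

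**Theorem 6.** *Let $4/\sqrt n\le\beta\le1/2$ and $t=\lceil C\beta^{-2}\log(d/\varepsilon)\rceil$. For the design of Theorem 2 and every such cone, each of the following holds with probability $1-O(\varepsilon)-2e^{-\beta^2n/32}$.*

- *(a) If $w(\mathcal K)\le(1-\beta)\sqrt n$, then $\mathcal K\cap\ker X=\{0\}$.*
- *(b) If $w(\mathcal K)\ge(1+\beta)\sqrt n$, then $\mathcal K\cap\ker X\ne\{0\}$.*

*For the design of Theorem 4 with $\varepsilon=d^{-3}$, we also have:*

- *(c) If $w(\mathcal K)\le(1-\beta)\sqrt n$, then with probability $1-Ce^{-c\beta^2n}$, all $x\in\mathcal K$ satisfy $\|Xx\|\ge c\beta^2\|x\|$.*

Let $\mathcal K$ be the descent cone of a convex function $f$ at $\theta^*$. By (a) and (b), minimizing $f$ subject to $X\theta=X\theta^*$ has its phase transition at $n=w(\mathcal K)^2$, as it does for Gaussian designs [3, 9]. By (c), minimizing $f$ subject to $\|y-X\theta\|\le\tau$ has error $O(\tau/\beta^2)$, simultaneously for all $\|e\|\le\tau$. The cost is $\widetilde O(d)$ even for $\beta=1/\mathrm{polylog}\,d$.

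As a by-product, the case $t=1$ of Theorem 4 removes the losses in Theorems 27 and 28 of [17].

**Corollary 7.** *Fix an RIP constant. A design of cost $\widetilde O(d)$ satisfies the RIP with high probability for any given union of $m$ subspaces of dimension $k$ with $n=O(k+\log m)$, and for rank-$r$ matrices with $n=O(rd_1)$. Hence AS-IHT recovers every rank-$r$ matrix with error $O(\|e\|)$ from $O(rd_1)$ observations, in $\widetilde O(rd_1^2)$ time per iteration.*

### 2.3 2D histograms

Let $\mathbb U_k$ be the set of subspaces of matrices that are constant on each rectangle of a partition into at most $k$ rectangles. Conjecture 1 of [17] says that, for every $b$, some subspace in $\mathbb U_{O(k)}$ captures a constant fraction of what a sum of $O(1)$ subspaces from $\mathbb U_k$ can capture. This fails for two summands, even with polynomially more rectangles.

**Theorem 8.** *For every $J\ge1$ there are arbitrarily large $k$ and a nonzero difference $b$ of two $k$-histograms such that*
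$$\|P_Ub\|\le\frac{8}{\sqrt J}\,\|b\|$$
*for every histogram subspace $U$ with at most $k^{1+1/(5J)}$ rectangles.*

The theorem rules out the head projection proposed in [17]. It is not a lower bound for histogram recovery by other methods.

### 2.4 Related work

**Fast embeddings.** Work on fast transforms, starting with [1], mostly aims to preserve norms. The transforms of [2, 18] have an optimal number of rows and nearly-linear cost for sparsity up to about $\sqrt d$. General sets are treated in [23] with polylogarithmic losses; see also [10]. Norm preservation does not determine thresholds or output distributions.

**Universality.** Donoho and Tanner [12] observed Gaussian phase transitions for structured designs. Oymak and Tropp [24] proved universality for general cones and matrices with independent entries. For structured matrices, [13, 16, 34] identify limiting statistics of restricted classes of first-order methods. Those results cover prescribed matrices of Fourier type, which ours do not. By choosing the design, we obtain finite-sample closeness of the whole transcript for every algorithm.

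**Pseudorandom matrices.** Householder Dice [19] samples a Gaussian matrix lazily and remembers all previous queries. It cannot serve as a design, because the decoder would need the first query, which is $\theta^*$. Trapdoored matrices [7, 33] are fast and fool polynomial-time tests, under computational assumptions. Pillai, Smith, and Vaikuntanathan [27] study the related pseudo-mixing of Kac's walk.

**Techniques.** Our non-adaptive mixing lemma is a block version of the contractive couplings for Kac's walk in [22, 26] and for its parallel form in [20]. The idea of composing one non-adaptively secure map with the inverse of another is due to Maurer and Pietrzak [21], for finite permutations. Comparing probabilities one transcript at a time is Patarin's method [25]. We develop these ideas for real linear maps, where the mixing is only metric and the answers have infinite precision.

## 3 A fast design

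We start from orthogonal matrices that look uniform on any few vectors fixed in advance. A *frame* is a matrix with orthonormal columns.

**Definition 9** (Mixer)**.** *A random orthogonal matrix $F$ is a $(t,\delta,\psi)$-mixer if, for every frame $V$ with at most $t$ columns, $F$ can be coupled with a Haar orthogonal matrix $O$ so that $\|FV-OV\|_F\le\delta$ with probability at least $1-\psi$.*

**Lemma 10.** *For $\delta,\psi\in(0,1/2)$, there are $(t,\delta,\psi)$-mixers on $\mathbb R^N$ with each of the following costs:*

- *(a) $O\big(N(t+\log N)\log(2t)\log(t/(\delta\psi))\big)$;*
- *(b) $\big(tN+t^3\log(1/\psi)\big)\,\mathrm{polylog}(tN/\delta)$.*

Let $\sqrt n\,\Lambda$ be the $n\times d$ bidiagonal matrix with independent entries $\chi_d,\dots,\chi_{d-n+1}$ on the diagonal and $\chi_{n-1},\dots,\chi_1$ below it. If $O,O'$ are independent Haar matrices, then $O\Lambda O'$ has the law of $G$ [14]. We replace each Haar factor by two mixers and add a small low-rank term.

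**Algorithm 1** Sampling the design

1. Set $\eta=\varepsilon/d$, $\delta=\eta^{30}$, and $\psi=\varepsilon$.
2. Draw independent $(t,\delta,\psi)$-mixers $F_1,F_2$ on $\mathbb R^n$ and $F_3,F_4$ on $\mathbb R^d$. Set $F=F_1^TF_2$ and $F'=F_3^TF_4$.
3. Draw $\Lambda$ and standard Gaussian matrices $A,\Gamma_2\in\mathbb R^{n\times t}$ and $B,\Gamma_1\in\mathbb R^{d\times t}$. Set $L=A\Gamma_1^T+\Gamma_2B^T$.
4. Return $X=F\Lambda F'+\eta^5L$ in factored form.

The first difficulty is adaptivity. A transcript has up to $td$ real coordinates, so a union bound over transcripts would require $\psi<e^{-td}$. Using two mixers avoids this. The failure of one coupling is independent of the product of the two Haar matrices, so it removes only a $\psi$ fraction of the likelihood of each transcript.

**Lemma 11.** *Let $N,t\le d$ and $0<\nu\le1$. Let $F_1,F_2$ be independent $(t,\delta,\psi)$-mixers on $\mathbb R^N$ with $\delta\le\varepsilon\nu^2/(22d)$. Let $O$ be Haar and $\Gamma$ an independent standard Gaussian matrix. For a $t$-query algorithm, put $p=\mathcal A(F_1^TF_2+\nu\Gamma)$ and $p'=\mathcal A(O+\nu\Gamma)$. Then*
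$$|p-p'|\le\varepsilon+2\psi+e^{-2d},\tag{1}$$
$$p\le e^{\varepsilon}p'+4\psi(20d/\nu)^{td}+e^{-2d}.\tag{2}$$

The second difficulty is that the noise $\nu\Gamma$ is dense, so it cannot be part of a fast design. The term $L$ hides its absence, provided that the queries are not nearly orthogonal to $A$ or $B$.

**Lemma 12.** *Fix $0<\alpha\le1$ and matrices $A,B$ with $\|B\|_F\le10d$. Suppose that a query algorithm always satisfies $\|A^Tu\|\ge\alpha\|u\|$ on the span of its left queries and $\|B^Tw\|\ge\alpha\|w\|$ on the span of its right queries. Then for all fixed $Z,\Delta$ and $\nu>0$,*
$$|\mathcal A(Z+\nu L)-\mathcal A(Z+\Delta+\nu L)|\le\frac{6d\,\|\Delta\|_F}{\nu\alpha^2}.$$

Appendix A proves the three lemmas and combines them.

## 4 Convex recovery

Whether $\ker X$ meets a cone depends on the whole matrix. Away from the threshold, however, each answer has a randomized certificate that can be found with few products. Let $K$ be the closure of $\mathcal K$. The first test below is Polyak's subgradient method [28], and the second is matching pursuit.

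**Algorithm 2** Certificates for a matrix $Z$

Each loop runs for $\lceil C\beta^{-2}\log(d/\varepsilon)\rceil$ steps.

- **Dual**$(g)$, for $g\in\mathbb R^d$. Start from $u=0$ and repeat $u\leftarrow u+\frac14ZP_K(g-Z^Tu)$. Accept if
$$\|P_K(g-Z^Tu)\|\le\frac\varepsilon d\|P_Kg\|\qquad\text{and}\qquad\|u\|\le\frac4\beta\|P_Kg\|.$$
- **Primal**$(h)$, for $h\in\mathbb R^n$. Start from $z=0$. Repeatedly compute $x=P_K(Z^T(h-Zz))$ and, if $x\ne0$, set $z\leftarrow z+x\|x\|^2/\|Zx\|^2$. Accept if $\|h-Zz\|\le\varepsilon\|h\|/d$.

For $Z=G$, the dual test accepts above the threshold and the primal test accepts below it. By Theorem 2, the same holds for $Z=X$. For any matrix, acceptance on a random vector and its negative is unlikely unless the corresponding statement about the kernel is true. Appendix B gives the details.

## A Proofs for the fast design

We repeatedly use that a standard Gaussian matrix with at most $d^2$ entries has Frobenius norm at most $9d$, except with probability $e^{-2d}$.

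### A.1 Transcripts

Fix the coins of a $t$-query algorithm. Let $U$ and $W$ be the spans of its left and right queries. Knowing the answers is equivalent to knowing
$$P_{\mathcal S}Z=Z-P_{U^\perp}ZP_{W^\perp},\qquad\text{where}\quad\mathcal S=\{M:P_{U^\perp}MP_{W^\perp}=0\}.$$
Each query enlarges $\mathcal S$ by at most $d$ dimensions. We may therefore assume that the algorithm reads at most $td$ coordinates of $Z$ in an adaptively chosen orthonormal system of matrices. The sequence $a$ of these coordinates is the *transcript*. It determines $U$, $W$, $\mathcal S$ and $M=P_{\mathcal S}Z$, and $\|M\|_F=\|a\|$.

Suppose that $Z$ is Gaussian with mean $Z_0$, and that the covariance $\Sigma_{\mathcal S}$ of its projection onto each reachable subspace $\mathcal S$ satisfies $\Sigma_{\mathcal S}\succeq\lambda I$ with $\lambda>0$. Given the earlier coordinates, the next direction is fixed, so the next coordinate has the usual conditional Gaussian law. Multiplying the conditional densities shows that the Lebesgue density of the transcript at $a$ is
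$$\text{the density of }N(0,\Sigma_{\mathcal S})\text{ at }M-P_{\mathcal S}Z_0.\tag{3}$$

Now shift the mean by $\Delta$. The $i$-th conditional mean moves by $s_i$ conditional standard deviations, where $s_i$ depends only on the earlier coordinates. By Cholesky factorization, on every transcript
$$\sum_is_i^2=\langle P_{\mathcal S}\Delta,\Sigma_{\mathcal S}^{-1}P_{\mathcal S}\Delta\rangle\le\|\Delta\|_F^2/\lambda.$$
The chain rule for relative entropy and Pinsker's inequality then bound the total variation distance between the two transcript laws by
$$\|\Delta\|_F/(2\sqrt\lambda).\tag{4}$$

*Proof of Lemma 12.* For fixed $A,B$, the matrix $L$ is Gaussian. For $M\in\mathcal S$, the variance of $\langle L,M\rangle$ is $v^2=\|A^TM\|_F^2+\|MB\|_F^2$.

Write $M_1=MP_{W^\perp}$ and $M_2=MP_W$. The columns of $M_1$ lie in $U$, so $\alpha\|M_1\|_F\le\|A^TM_1\|_F\le v$. The rows of $M_2$ lie in $W$, so $\alpha\|M_2\|_F\le\|M_2B\|_F\le v+10d\|M_1\|_F$. Hence $\|M\|_F\le12dv/\alpha^2$. Apply (4) with $\sqrt\lambda=\nu\alpha^2/(12d)$. □

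### A.2 From fixed to adaptive queries

*Proof of Lemma 11.* In both experiments, $\|a\|\le10d$ except with probability $e^{-2d}$. Fix such a transcript, of length $m$. For an orthogonal matrix $Z$, define
$$\kappa(Z)=(2\pi\nu^2)^{-m/2}\exp\big(-\|M-P_{\mathcal S}Z\|_F^2/(2\nu^2)\big).$$
By (3), the two densities at $a$ are $\mathbb E\kappa(F_1^TF_2)$ and $\mathbb E\kappa(O)$.

Let $E_1=U+MW$ and $E_2=W+M^TU$. Both have dimension at most $\dim U+\dim W\le t$. Since $M\in\mathcal S$, they contain the column space and the row space of $M$, respectively. Put $\bar Z=P_{E_1}ZP_{E_2}$. Orthogonality of $Z$ gives
$$\|M-P_{\mathcal S}Z\|_F^2=\|M\|_F^2-2\langle M,\bar Z\rangle+\dim U+\dim W-\|P_U\bar ZP_W\|_F^2.\tag{5}$$
For $Z=F_1^TF_2$ we have $\bar Z=(F_1P_{E_1})^T(F_2P_{E_2})$. So the density involves each mixer only on a fixed subspace.

For $j=1,2$, couple $F_j$ with a Haar matrix $O_j$ on a basis of $E_j$, with the two pairs independent. Let $\mathcal B_j$ be the event that coupling $j$ fails. If neither fails, then passing from $F_1^TF_2$ to $O_1^TO_2$ changes $\bar Z$ by at most $2\delta$ in Frobenius norm. It changes (5) by at most $4\delta(10d+\sqrt t)\le44d\delta$, and therefore changes $\kappa$ by a factor between $e^{-\varepsilon}$ and $e^\varepsilon$.

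Given either pair $(F_j,O_j)$, the product $O_1^TO_2$ is Haar. It is thus independent of $\mathcal B_j$, and
$$\mathbb E\kappa(F_1^TF_2)\ge e^{-\varepsilon}\,\mathbb E\big[\kappa(O_1^TO_2)(1-1_{\mathcal B_1}-1_{\mathcal B_2})\big]\ge(1-\varepsilon-2\psi)\,\mathbb E\kappa(O).$$
The couplings depend on $a$, but the two outer expressions do not involve them. Integrating over accepting transcripts gives $p\ge p'-\varepsilon-2\psi-e^{-2d}$. Doing the same for rejecting transcripts proves (1).

Since $\kappa\le\nu^{-td}$, we also have $\mathbb E\kappa(F_1^TF_2)\le e^\varepsilon\mathbb E\kappa(O)+2\psi\nu^{-td}$. The transcripts with $\|a\|\le10d$ have total volume at most $\sum_{m\le td}(20d)^m\le2(20d)^{td}$. Integrating proves (2). □

### A.3 Constructing mixers

We use four known facts.

- **Convex concentration** [6, Theorem 6.10]. If $f$ is convex and $\ell$-Lipschitz and $\xi$ is a vector of independent random signs, then $\Pr[f(\xi)>\mathbb Ef+x]\le e^{-x^2/(8\ell^2)}$.
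- **Permutations.** If $f$ changes by at most $2$ under a transposition, then Azuma's inequality gives $\Pr[f>\mathbb Ef+x]\le e^{-x^2/(8N)}$ for a uniform permutation of $N$ elements.
- **Matrix Chernoff** [32, Theorem 2.2]. Sample without replacement from a family of positive semidefinite $r\times r$ matrices of norm at most $\rho$. If the expected sum has spectrum in $[\mu,\mu']$, then the sum has spectrum in $[7\mu/8,9\mu'/8]$, except with probability $2re^{-c\mu/\rho}$.
- **Rudelson–Vershynin** [30]. If $H$ is an $N\times N$ orthogonal matrix with entries $O(N^{-1/2})$ and $\xi$ is a vector of random signs, then the expected maximum spectral norm of a principal submatrix of $H^T\mathrm{diag}(\xi)H$ of order at most $s$ is $O(\sqrt{s/N}\log^2N)$.

*Proof of Lemma 10.* For bounded $N$, use a Haar matrix. Otherwise the mixer is a product of independent layers
$$Q=\mathrm{diag}(O_1,\dots,O_q,I)\;\Pi\,S\,D.$$
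Here $D$ is a diagonal matrix of random signs, $S$ is a fixed orthogonal matrix, $\Pi$ is a uniform permutation, and $O_1,\dots,O_q$ are independent $p\times p$ Haar matrices with $q=\lfloor N/p\rfloor$.

We choose $S$ and a number $\rho$ below, and set $p=\lceil C_0N\rho\log(2t)\rceil$ for a large constant $C_0$. If $2p>N$, a dense Haar matrix meets the cost bound. So assume $2p\le N$. A layer will cost $O(Np)$. Each $O_i$ can be sampled in $O(p^2)$ time as a product of reflections [31].

Call a frame *flat* if some rows can be discarded so that the retained rows $y_i$ satisfy $\|y_i\|^2\le\rho$ and $\sum y_iy_i^T\succeq\frac78I$. Let $Y$ be any fixed frame with at most $2t$ columns. Let $H$ be the orthonormal discrete cosine transform, which has entries of size at most $\sqrt{2/N}$ and cost $O(N\log N)$.

**Step 1a: flattening for (a).** Take $S=H$. The norm of a row of $HDY$ is a convex, $\sqrt{2/N}$-Lipschitz function of the signs, with mean at most $\sqrt{4t/N}$. By a union bound, $SDY$ is flat with probability at least $3/4$ for $\rho=C(t+\log N)/N$.

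**Step 1b: flattening for (b).** Let $s=\lfloor cN/\log^4N\rfloor$ and $\gamma=1/20$. By the Rudelson–Vershynin bound and Hoeffding's inequality, a fraction $0.999$ of the sign vectors $\xi$ give a matrix $S=H^T\mathrm{diag}(\xi)H$ with two properties: all $s\times s$ submatrices have norm at most $\gamma$, and all entries are $O(\sqrt{\log N/N})$. Fix such an $S$ and set $\rho=2t/s$.

Let $\|x\|_{(s)}$ be the Euclidean norm of the $s$ largest coordinates of $x$ in absolute value. Split a unit vector as $x=x'+x''$, where $x'$ holds these coordinates. Then $\|SDx'\|_{(s)}\le\gamma$ for every $D$. Since $\|x''\|_\infty\le s^{-1/2}$, the convex function $\|SDx''\|_{(s)}$ of the signs is $s^{-1/2}$-Lipschitz. Its mean is at most
$$\sqrt s\;\mathbb E\|SDx''\|_\infty=O(\sqrt{s/N}\log N)\le\gamma.$$
Hence $\|SDx\|_{(s)}\le3\gamma$, except with probability $e^{-\gamma^2s/8}$.

A $1/2$-net now gives $\|SDx\|_{(s)}\le6\gamma$ for all unit $x$ in the range of $Y$, except with probability $5^{2t}e^{-\gamma^2s/8}$. The assumption $2p\le N$ implies $s\ge C_0t$, so this probability is at most $\min(1/4,e^{-cs})$. Discard the $s$ longest rows of $SDY$. Their Gram matrix has norm at most $(6\gamma)^2<1/8$, and every other row has squared norm at most $2t/s$. So $SDY$ is flat.

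**Step 2: good blocks.** Suppose that $SDY$ is flat. Let $Y_i$ consist of the retained rows that $\Pi$ places in block $i$. Call the block *good* if
$$\tfrac Np\,Y_i^TY_i=I+\mathcal E\qquad\text{with}\quad\|\mathcal E\|\le\tfrac14.$$
By matrix Chernoff, each block is good with probability at least $7/8$. The probability that more than $q/2$ blocks are bad is then at most $1/4$ by Markov's inequality, and at most $e^{-cq^2/N}$ by concentration for permutations.

Say that the layer *succeeds* if $SDY$ is flat and at least $q/2$ blocks are good. In both cases it fails with probability at most $1/2$. In case (b) it also fails with probability at most $2e^{-cN/p^2}$, because $s\ge N/p$. The geometric mean of these two bounds is $e^{-cN/(2p^2)}$.

**Step 3: contraction.** Let $V,V'$ be frames with the same number of columns, at most $t$, and let $\omega=\|V-V'\|_F$. We couple two layers $Q,Q'$ so that $\|QV-Q'V'\|_F^2$ is always at most $\omega^2$, and is at most $\frac56\omega^2$ on success.

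Let $Y$ be an orthonormal basis for the sum of the two ranges. Write $V=YT$ and $V'=YT'$, so that $T,T'$ are frames at distance $\omega$. Use the same $D$ and $\Pi$ in both layers. For a good block, put $Z=\sqrt{N/p}\,Y_iT$ and $Z'=\sqrt{N/p}\,Y_iT'$. Then
$$\|Z-Z'\|_F^2\ge\tfrac34\omega^2,\qquad\|Z^TZ-Z'^TZ'\|_F=\|T^T\mathcal ET-T'^T\mathcal ET'\|_F\le\tfrac12\omega.$$
The matrices $P=(Z^TZ)^{1/2}$ and $P'=(Z'^TZ')^{1/2}$ both dominate $\frac{\sqrt3}2I$. Taking the inner product of the identity
$$P(P-P')+(P-P')P'=P^2-P'^2$$
with $P-P'$ yields $\|P-P'\|_F^2\le\omega^2/12$. By polar decomposition, some orthogonal $R_i$ satisfies $\|Z-R_iZ'\|_F=\|P-P'\|_F$.

Extend $R_i$ by the identity on discarded rows, and set $R_i=I$ if the block is bad or the frame is not flat. Use $O_i$ in $Q$ and $O_iR_i$ in $Q'$. The $R_i$ do not depend on the $O_i$, so $Q'$ has the law of a layer. Each good block reduces the squared distance by at least $\frac pN(\frac34-\frac1{12})\omega^2$, and the other blocks preserve it. Since $qp\ge N/2$, a success reduces it by at least $\omega^2/6$.

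**Step 4: iteration.** Run the coupling from $V$ and $O_0V$, where $O_0$ is Haar. The layers of the second walk are independent of $O_0$, so their product with $O_0$ is Haar. The initial squared distance is at most $4t$.

In case (a), its expectation shrinks by a factor $11/12$ per layer. So $O(\log(t/(\delta\psi)))$ layers suffice by Markov's inequality.

In case (b), we need $m=O(\log(t/\delta))$ successes. Use $m$ groups of $O(1+(p^2/N)\log(m/\psi))$ layers. Every group contains a success, except with total probability $\psi$. The cost is $O(mNp+mp^3\log(m/\psi))$, where $p=O(t\log^4N\log(2t))$. □

### A.4 The final design

*Proof of Theorem 2.* If $t>n$, or $\varepsilon<e^{-d}$, or $d$ is bounded, take $X=G$. Otherwise use Algorithm 1 with Lemma 10(a), which gives the stated cost. We prove an error bound of $O(\varepsilon)$; rescaling $\varepsilon$ then gives the theorem.

Let $\nu=\eta^{14}$, and let $\Gamma,\Gamma'$ be independent square standard Gaussian matrices. Consider
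$$\begin{aligned}
Z_0&=F\Lambda F'+\eta^5L=X,\\
Z_1&=(F+\nu\Gamma)\,\Lambda\,(F'+\nu\Gamma')+\eta^5L,\\
Z_2&=(O+\nu\Gamma)\,\Lambda\,(O'+\nu\Gamma')+\eta^5L,\\
Z_3&=O\Lambda O'+\eta^5L,\\
Z_4&=O\Lambda O'.
\end{aligned}$$
Except with probability $O(e^{-2d})$,
$$\|Z_0-Z_1\|_F+\|Z_2-Z_3\|_F=O(\eta^{14}d^3),\qquad\|Z_3-Z_4\|_F=O(\eta^5d^2).\tag{6}$$

Given a $t$-query algorithm, define a *guarded* version that knows $A$ and $B$. It aborts at the start if $\|B\|_F>10d$. It also aborts before any query that would violate the hypothesis of Lemma 12 with $\alpha=\varepsilon/d^2$. Its probabilities of accepting and of aborting change by $O(\varepsilon)$ in each of the following steps.

- **From $Z_0$ to $Z_1$, and from $Z_2$ to $Z_3$.** Condition on everything except $\Gamma_1,\Gamma_2$. Lemma 12 and (6) bound the change by $O(\eta^9d^8/\varepsilon^2)=O(\varepsilon)$.
- **From $Z_1$ to $Z_2$.** Replace the outer factors one at a time. A product with the whole matrix needs one product with each factor, and a distinguisher can sample all other ingredients itself. Since $\delta\le\varepsilon\nu^2/(22d)$, inequality (1) applies.
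- **From $Z_3$ to $Z_4$.** Given $A,B,L$, this shifts a matrix with the law of $G$. The total variation distance is at most $\sqrt n\,\|Z_3-Z_4\|_F=O(\varepsilon)$.

It remains to bound the probability of aborting on $Z_4$. On this matrix, the final spans $U,W$ of the original algorithm are independent of $A,B$. In an orthonormal basis of $U$, the map $A^T$ is thus a standard Gaussian matrix with $t$ rows and at most $t$ columns. With probability at least $1-\varepsilon$, each column is at distance at least $\varepsilon/t$ from the span of the others. The least singular value is then at least $\varepsilon t^{-3/2}\ge\alpha$. The same holds for $B^T$ on $W$.

So the guarded algorithm aborts with probability $O(\varepsilon)$ on $Z_4$, and hence also on $Z_0$. Unless it aborts, it agrees with the original algorithm. Therefore $|\mathcal A(X)-\mathcal A(G)|=O(\varepsilon)$. □

*Proof of Theorem 4.* Treat the trivial cases as before. Otherwise use Lemma 10(b) in Algorithm 1, with $\psi=\frac14e^{-2d}(\nu/(20d))^{td}$. The cost is $\widetilde O(t^4d)$, and the previous proof still applies.

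For the second inequality, add $\varepsilon G'$ to each $Z_j$ and use the original algorithm. Two applications of (2) give
$$\mathcal A(Z_1+\varepsilon G')\le e^{2\varepsilon}\mathcal A(Z_2+\varepsilon G')+O(e^{-2d}).$$
In each of the other three steps, condition on everything except $G'$. By (6), the step shifts the standard Gaussian matrix $\sqrt n\,G'$ by a Frobenius distance $\sigma\le\varepsilon/(3\sqrt d)$. Under the first law, the likelihood ratio is $\exp(\sigma\zeta+\sigma^2/2)$ with $\zeta\sim N(0,1)$. This is at most $e^\varepsilon$ unless $\zeta>2\sqrt d$. So each step costs a factor $e^\varepsilon$ and an additive $O(e^{-2d})$. Finally, $e^{5\varepsilon}\le2$, and the additive terms sum to at most $e^{-d}$ for large $d$. □

*Proof of Proposition 3.* There are finitely many circuit graphs with $s<td$ wires, apart from isolated gates. For each graph, the first $t$ rows of the computed matrix are polynomial functions of the $s$ coefficients. So they lie in a fixed Borel null set of $\mathbb R^{td}$. Read these rows with $t$ left queries, and accept if they lie in this set. □

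## B Proofs for recovery

Let $x$ range over the unit vectors of $K$, let $u$ range over the unit vectors of $\mathbb R^n$, and put $w=w(\mathcal K)$. By Gordon's comparison inequalities [15] and Gaussian concentration, each of the following fails with probability at most $e^{-s^2/2}$:
$$\begin{aligned}
\sqrt n\max_x\|Gx\|&\le\sqrt n+w+s,\\
\sqrt n\min_x\|Gx\|&\ge\sqrt n-1-w-s,\\
\sqrt n\min_u\max_x\langle u,Gx\rangle&\ge w-\sqrt n-s.
\end{aligned}\tag{7}$$

*Proof of Theorem 6.* **(a)** Take $s=\beta\sqrt n/4$. Except with probability $2e^{-\beta^2n/32}$, all unit $x\in K$ satisfy $\beta/2\le\|Gx\|\le2$. We show that Dual$(g)$ then accepts $G$ for every $g$.

Define
$$\phi(u)=\|P_K(g-G^Tu)\|=\max_{x\in K,\ \|x\|\le1}\langle x,g-G^Tu\rangle.$$
This function is $2$-Lipschitz. By the minimax theorem,
$$\min_{\|v\|\le R}\phi(u+v)=\max_{x\in K,\ \|x\|\le1}\big(\langle x,g-G^Tu\rangle-R\|Gx\|\big),$$
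which vanishes for $R=2\phi(u)/\beta$. So the zero set of $\phi$ is within distance $2\phi(u)/\beta$ of $u$.

Suppose that $\phi(u)>0$, and let $x=P_K(g-G^Tu)/\phi(u)$. Every zero $u^*$ satisfies $\langle Gx,u^*-u\rangle\ge\phi(u)$. Hence
$$\|u+\tfrac14\phi(u)Gx-u^*\|^2\le\|u-u^*\|^2-\tfrac14\phi(u)^2.$$
The squared distance to the zero set therefore shrinks by a factor $1-\beta^2/16$ per step. The distance to the zero nearest the origin never increases, so $\|u\|\le4\phi(0)/\beta$ throughout. Both acceptance conditions follow.

For an arbitrary matrix $Z$, acceptance implies
$$\langle g,x\rangle\le\|P_Kg\|\Big(\frac4\beta\|Zx\|+\frac\varepsilon d\Big)\qquad\text{for all unit }x\in K.\tag{8}$$
Run the test on $X$ with $g$ and with $-g$, where $g$ is an independent standard Gaussian vector. By Theorem 2, both runs accept with probability at least $1-\varepsilon-2e^{-\beta^2n/32}$.

Now fix any $X$ whose kernel contains a unit vector $x\in K$. By (8), two acceptances force $|\langle g,x\rangle|\le\varepsilon\|g\|/d$, which has probability $O(\varepsilon)$. This proves (a).

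**(b)** Take $s=\beta\sqrt n/2$ in the first and third bounds of (7). For a residual $r\neq0$ and $x=P_K(G^Tr)$, they give
$$\frac{\langle r,Gx\rangle}{\|r\|\,\|Gx\|}\ge\frac{w-\sqrt n-s}{w+\sqrt n+s}\ge\frac\beta6.$$
Each step of Primal removes the component of the residual along $Gx$. So the squared residual shrinks by a factor $1-\beta^2/36$, and the test accepts $G$ for every $h$. By Theorem 2, it accepts $X$ on both $h$ and $-h$ with probability at least $1-\varepsilon-2e^{-\beta^2n/32}$, where $h$ is an independent standard Gaussian vector.

Fix any $X$ with $\mathcal K\cap\ker X=\{0\}$. We claim that $X\mathcal K\neq\mathbb R^n$. Otherwise, for each $x\in\mathcal K$ some $x'\in\mathcal K$ has $X(x+x')=0$, which forces $x'=-x$. Then $\mathcal K$ is a subspace of dimension $n$, contradicting $w>\sqrt n$.

The convex cone $X\mathcal K$ therefore lies in a halfspace. That is, some unit vector $u$ satisfies $\langle u,Xz\rangle\le0$ for all $z\in K$. The iterates of Primal lie in $K$, so two acceptances force $|\langle u,h\rangle|\le\varepsilon\|h\|/d$. This has probability $O(\varepsilon)$, which proves (b).

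**(c)** We may assume that $d$ is large. Let $Z=(X+\varepsilon G')/\sqrt{1+\varepsilon^2}$. The matrix $(G+\varepsilon G')/\sqrt{1+\varepsilon^2}$ has the law of $G$. So by Theorem 4, Dual$(g)$ rejects $Z$ with probability at most $4e^{-\beta^2n/32}+e^{-d}$. Also, $\|P_Kg\|>3\sqrt n$ has probability at most $e^{-2n}$.

Let $\Omega$ be the event that some unit $x\in K$ has $\|Zx\|\le c_1\beta^2$. Given $Z\in\Omega$, fix such an $x$. If $\langle g,x\rangle>12c_1\beta\sqrt n+1$, then by (8) either the test rejects or $\|P_Kg\|>3\sqrt n$. Hence
$$\Pr[\Omega]\cdot\Pr\big[N(0,1)>12c_1\beta\sqrt n+1\big]\le6e^{-\beta^2n/32}.$$
For a small constant $c_1$, this gives $\Pr[\Omega]\le Ce^{-c\beta^2n}$.

Finally, $\|Xx\|\ge\|Zx\|-\varepsilon\|G'\|_F$ for unit $x$. Except with probability $e^{-2d}$, the last term is at most $9/d^2$. This is below $c_1\beta^2/2$ because $\beta^2\ge16/d$. □

*Proof of Corollary 7.* Apply Theorem 4 with $t=1$ and $\varepsilon=d^{-3}$. Fix a unit vector $x$ and $n^{-1/2}\le\delta\le1$, and consider the algorithm that accepts when $|\|Zx\|-1|>\delta/2$. Except with probability $e^{-2d}$, we have $\|\varepsilon G'x\|\le\delta/2$. Gaussian concentration therefore gives
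$$\Pr\big[\,|\|Xx\|-1|>\delta\,\big]\le Ce^{-c\delta^2n}.$$
This is the only property of the design used in the net arguments for finite unions of subspaces [4] and for low-rank matrices [8, Theorem 2.3]. The statement about AS-IHT follows from [17, Theorem 6]. □

## C Sums of 2D histograms

*Proof of Theorem 8.* Fix $J$ and let $m$ be a large even integer. All $o(1)$ terms refer to $m\to\infty$. We identify a matrix of side $(2m)^J$ with a function on the unit square and use the $L^2$ norm.

**Construction.** Let $E_0=[0,1)$. To obtain $E_{i+1}$, cut each interval of $E_i$ into $m$ equal *cells* and keep the left half of each cell. Then $E_i$ consists of $m^i$ intervals and has measure $2^{-i}$. For $0\le i<J$, let $r_i(x)$ alternate between $1$ and $-1$ on consecutive intervals of length $m^{i-J}$. Define
$$b_i(x,y)=2^{i/2}\,r_i(x)\,1_{E_i}(y),\qquad b=\sum_{i<J}b_i.$$
The $b_i$ are orthonormal because $m$ is even. So $\|b\|=\sqrt J$.

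The function $f(x,y)=\sum_{i<J}2^{i/2}r_i(x)$ is a histogram with $m^J$ vertical strips. For $1\le j<J$ and $y\in E_{j-1}\setminus E_j$, we have $f-b=\sum_{i\ge j}2^{i/2}r_i(x)$. This region needs $m^j\cdot m^{J-j}$ rectangles. On the remaining $m^{J-1}$ strips, where $y\in E_{J-1}$, we have $f-b=0$. Hence $b=f-(f-b)$ is a difference of two $k$-histograms with $k=Jm^J$.

For large $m$ we have $k^{1+1/(5J)}\le m^{J+1/4}$. Consider any partition into at most $m^{J+1/4}$ rectangles. The projection $P_Ub$ replaces $b$ by its average on each rectangle.

**Small rectangles.** The rectangles of area at most $m^{-J-1/2}$ cover a total area of at most $m^{-1/4}$. Since $\|b\|_\infty$ is bounded in terms of $J$, they contribute $o(1)$ to $\|P_Ub\|$.

**Large rectangles.** Let $\mu$ be the uniform probability measure on $E_J$. For a rectangle $R=I\times I'$ of larger area, put $\lambda_R=\mu(I')/|I'|$. Fix $i<J$.

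If $|I|\ge m^{i-J+1/4}$, then the average of $r_i$ over $I$ is at most $m^{-1/4}$ in absolute value. So the average of $b_i$ over $R$ is $o(1)$.

Otherwise $|I'|>m^{-i-3/4}$. Each cell of $E_i$ has length at most $m^{-i-1}$, and its $\mu$-mass is $2^i$ times its length. At most two cells meet $I'$ without lying inside it. Therefore
$$|E_i\cap I'|/|I'|\le2^{-i}\lambda_R+2m^{-1/4}.$$

In both cases, the average of $b_i$ over $R$ is at most $\min(2^{i/2},2^{-i/2}\lambda_R)+o(1)$ in absolute value. Summing the two geometric series bounds the average of $b$ by $7\sqrt{\lambda_R}+o(1)$, uniformly in $R$.

The rectangles are disjoint, so $\sum_R|R|\lambda_R=\sum_R|I|\,\mu(I')\le1$. Hence $\|P_Ub\|\le7+o(1)\le8$ for large $m$. □
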